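# The Best Attainable Accuracy in Multivariate Regression with Highly Correlated Responses and Cellwise Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Componentwise rank estimates resist outlying cells but lose efficiency when the responses are highly correlated. Transformation-retransformation estimates restore the efficiency but spread the outliers. We determine the trade-off over all estimators. The dimensions are fixed, the regressors have a density, and the errors are $Le$, where $e$ has a density and $\Sigma=LL'$. An adversary replaces a fraction $\varepsilon$ of each of the $d$ response columns. For all but finitely many $\varepsilon<1/2$, we find the minimax error of the slopes in large samples, up to constants that do not depend on $\Sigma$. For almost every choice of eigenvectors of $\Sigma$ the answer is explicit, with constants that do not depend on the eigenvalues: contamination raises the $\min\{d-1,\lfloor 2\varepsilon(d-1)/(1-2\varepsilon)\rfloor\}$ smallest eigenvalues to the level of the next one. A rank-based estimate attains this error without knowing $\Sigma$, $\varepsilon$ or the error distribution, although we have no fast algorithm for it. At normal errors, no nonrandom transformation of the responses can make use of more than the $1/(2\varepsilon)$ largest eigenvalues.

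**Keywords:** Breakdown point; Cellwise outliers; Efficiency; Minimax bias; Multivariate regression; R-estimators; Transformation-retransformation.

## 1 Introduction

Consider the multivariate linear model
$$y_i=\beta_0+B'x_i+Le_i,\qquad i=1,\dots,n, \tag{1.1}$$
where $y_i,e_i\in\mathbb R^d$, $x_i\in\mathbb R^p$, $B$ is a $p\times d$ matrix of slopes, and $L$ is a $d\times d$ matrix. The scatter matrix $\Sigma=LL'$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. For $a\in\mathbb R^d$, the contrast $a'y$ has slope vector $Ba$.

Least squares estimates $Ba$ with an error proportional to $(a'\Sigma a)^{1/2}$. When the responses are highly correlated, some contrasts are therefore estimated far more accurately than the individual responses. A robust estimate should keep this advantage.

Davis and McKean (1993) fit each response separately by ranks. An outlier in one response cannot then affect the fit of another. However, componentwise estimates lose efficiency at high correlation, as Bickel (1964) found for location.

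Chakraborty and Chaudhuri (1997) transform the responses before the componentwise fit and retransform afterwards. The paper [S], which is our starting point, takes the transformation from Tyler's (1987) scatter matrix. It obtains the transformed-retransformed R and GR estimates (TRR and TRGR), whose efficiency holds up at high correlation.

Transformation has a cost when outliers occur in single cells of the response matrix, because one bad cell spoils every transformed response that involves it. Alqallaf, Van Aelst, Yohai and Zamar (2009) and Raymaekers and Rousseeuw (2023) showed that affine equivariance, or an exact fit property, limits the cellwise breakdown point to the order $1/d$. Estimates designed for cellwise outliers include those of Raymaekers and Rousseeuw (2024) and, for multivariate regression, Centofanti, Hubert and Rousseeuw (2026). A breakdown point, however, says only that the error is finite. It does not say whether the accuracy due to correlation survives.

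The closest earlier work that we know is Liu, Park, Rekatsinas and Tzamos (2021), on estimating a normal mean. They measure cellwise corruption by a coupling distance and give lower bounds in the Mahalanobis norm. For data in a subspace, they relate the error to the minimum distance of the subspace regarded as a code.

In this paper we find how much of the accuracy can be kept, for every $\Sigma$ and every contrast. Suppose that $x$ and $e$ are independent and have densities, and that a fraction $\varepsilon<1/2$ of each response column is replaced. Theorems 4.1 and 4.2 give upper and lower bounds on the minimax error. Except at finitely many $\varepsilon$, they agree up to constants free of $\Sigma$. For almost every choice of eigenvectors, the minimax error of $Ba$ is then of exact order
$$\big(a'\Sigma a+\lambda_\kappa|a|^2\big)^{1/2},\qquad \kappa=\max\Big\{1,\ d-\Big\lfloor\frac{2\varepsilon(d-1)}{1-2\varepsilon}\Big\rfloor\Big\}, \tag{1.2}$$
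uniformly in $a$ and in the eigenvalues (Corollary 4.2). The theory also allows outliers in factor space.

Section 2 defines a rank-based estimate that attains the bound, and Section 3 gives an example. Section 4 states the theory. It also shows that, under a mild extra condition, the estimate agrees on clean data with a root-$n$ consistent TRR or TRGR estimate, with probability tending to one. Section 5 shows how far fixed transformations fall short at normal errors. The proofs are in the Appendix.

## 2 The Edited Rank Estimator

Let $X$ and $Y$ have rows $x_i'$ and $y_i'$. Call two data sets *$(m_0,m)$-close* if their $X$ matrices differ in at most $m_0$ rows and their $Y$ matrices differ in at most $m$ entries of each column.

The *clean* data follow (1.1). The *observed* data are any data set that is $(\lfloor\varepsilon_0n\rfloor,\lfloor\varepsilon n\rfloor)$-close to them. The replacements may be chosen after seeing the clean data. The estimator is given $m_0=\lfloor\varepsilon_0n\rfloor$, which is zero if the regressors are trusted. It is not given $\varepsilon$.

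The algorithm for the edited rank (ER) estimator is:

1. **Initial Step.** Compute a preliminary estimate $\widetilde B$, such as TRR or TRGR. Set $\widetilde B=0$ if it is undefined.
2. **Editing Step.** Find the least integer $\widehat m\ge0$ for which some slope matrix is $\widehat m$-admissible, as defined in Section 2.2.
3. **Selection Step.** If $\widetilde B$ is $\widehat m$-admissible, put $\widehat B=\widetilde B$. Otherwise let $\widehat B$ be any $\widehat m$-admissible matrix.

### 2.1 The Rank Criterion

For a residual matrix $R$ with rows $r_i'$, let $P_n$ be the empirical distribution of the pairs $(x_i,r_i)$. Define
$$D(X,R)=\sup_{u,a,I,J}\big|P_n(u'x\in I,\ a'r\in J)-P_n(u'x\in I)\,P_n(a'r\in J)\big|, \tag{2.1}$$
where $u\in\mathbb R^p$, $a\in\mathbb R^d$, and $I,J$ are intervals, possibly unbounded.

For fixed $u$ and $a$ this is a rank statistic for independence of the type studied by Blum, Kiefer and Rosenblatt (1961). The supremum over $a$ examines the componentwise ranks under every transformation of the responses, so no scatter matrix has to be estimated.

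### 2.2 Editing Step

Put $\zeta_n=n^{-1/2}\log n$. A matrix $B^*$ is *$m$-admissible* if some data set $(X^*,Y^*)$, which is $(m_0,m)$-close to the observed data, satisfies
$$D(X^*,Y^*-X^*B^*)\le\zeta_n. \tag{2.2}$$
Every matrix is $n$-admissible, so $\widehat m$ exists. Appendix A.1 discusses computation and measurability.

Fitting by making the residuals independent of the regressors goes back to Manski (1983). Projecting the data onto a model is the minimum distance principle of Donoho and Liu (1988).

### 2.3 Equivariance Properties

**Lemma 2.1.** *The set $\mathcal B$ of $\widehat m$-admissible matrices is unchanged by translations of $x$ or $y$, and has the following properties.*

1. *Regression equivariance. Replacing $y_i$ by $y_i+C'x_i$ changes $\mathcal B$ to $\mathcal B+C$.*
2. *$x$-affine equivariance. Replacing $x_i$ by $Wx_i$, with $W$ nonsingular, changes $\mathcal B$ to $(W')^{-1}\mathcal B$.*
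3. *Componentwise $y$-equivariance. Replacing $y_i$ by $Ay_i$, with $A$ a nonsingular diagonal matrix times a permutation matrix, changes $\mathcal B$ to $\mathcal BA'$.*

Indeed, each operation preserves both closeness and the value in (2.2).

## 3 Example

The simulations of [S] use two responses with correlation $\rho$. More generally, take $d$ responses with unit scales and common correlation $\rho\in[0,1)$, and let $\varepsilon_0=0$.

Consider the difference between the slopes of two responses. Its minimax error is of order $\sqrt{1-\rho}$ when $0<\varepsilon<1/4$, and of order one when $1/4<\varepsilon<1/2$. Thus the gain from correlation survives up to 25% contamination of every column, whatever $d$ is. For large $d$, there need not be a single clean row at this level. These statements are verified in Section 4.2.

Next take $d=50$, with arbitrary eigenvalues and with eigenvectors that are regular in the sense of Section 4.3. Table 1 gives the index $\kappa$ of the eigenvalue that limits the error. It also gives the corresponding limit for nonrandom transformations at normal errors, from Section 5. A larger index means a smaller error.

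**Table 1:** Index of the limiting eigenvalue, $d=50$, $\varepsilon_0=0$

| $\varepsilon$ | Optimal, attained by ER | Any fixed transformation, at most | Componentwise |
|---|---|---|---|
| 0.005 | 50 | 50 | 1 |
| 0.02 | 48 | 25 | 1 |
| 0.05 | 45 | 10 | 1 |
| 0.10 | 38 | 5 | 1 |
| 0.20 | 18 | 2 | 1 |
| 0.30 | 1 | 1 | 1 |

## 4 Theory

We use the following assumptions.

**A1.** The integers $p\ge1$ and $d\ge2$ are fixed. The pairs $(x_i,e_i)$ are iid, and $x_i$ is independent of $e_i$.

**A2.** Both $x$ and $e$ have Lebesgue densities.

**A3.** $E|x|<\infty$, and the densities of $v'e$, $|v|=1$, have a common bound.

Assumptions A1 and A2 hold throughout. They involve neither moments nor symmetry. Assumption A3 is used only in Theorem 4.4(b).

Constants may depend on $p,d,\varepsilon,\varepsilon_0$ and the laws of $x$ and $e$. Unless we say otherwise, they do not depend on $n,\beta_0,B$ or $L$. In particular, $L$ may be singular or may vary with $n$. This uniformity in $L$ is the substance of the results. We take $0\le\varepsilon_0<1/2$ and write
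$$\alpha=\frac{2\varepsilon}{1-2\varepsilon_0}. \tag{4.1}$$

### 4.1 Error of the ER Estimator

For a $p\times d$ matrix $\Delta$ and a set of responses $T\subseteq[d]=\{1,\dots,d\}$, define
$$\|\Delta\|_T=\sup\{|\Delta a|:\ \operatorname{supp}a\subseteq T,\ a'\Sigma a\le1\}\in[0,\infty].$$
This is the Mahalanobis size of $\Delta$ when only the responses in $T$ are seen.

Call a family $\mathcal T$ of subsets of $[d]$ a *$\gamma$-cover* if some probability distribution $\pi$ on $\mathcal T$ has $\pi(j\notin T)\le\gamma$ for every $j$. Put
$$G_\gamma(\Delta)=\min_{\gamma\text{-covers }\mathcal T}\ \max_{T\in\mathcal T}\|\Delta\|_T. \tag{4.2}$$

Then $G_0(\Delta)=\|\Delta\|_{[d]}$ is the full Mahalanobis size. For $1-1/d\le\gamma<1$, we have $G_\gamma(\Delta)=\max_j\|\Delta\|_{\{j\}}$. Hence $G_\gamma$ passes from the affine invariant measure of error to the componentwise one as $\gamma$ grows.

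Each nonempty family has a least $\gamma$ for which it is a $\gamma$-cover. Let $\mathcal A_d$ be the finite set of these values. The collection of $\gamma$-covers changes only at points of $\mathcal A_d$.

**Theorem 4.1.** *Let $\varepsilon+\varepsilon_0<1/2$. There is a constant $C$ such that, with probability tending to one,*
$$G_\alpha(\widehat B-B)\le C$$
*simultaneously for all $\beta_0$, $B$, $L$ and all permitted observed data sets.*

### 4.2 A Lower Bound for All Estimators

Let $\ell$ be any seminorm on $p\times d$ matrices. The *worst-case error* of an estimator $\check B$ is the supremum of $\ell(\check B-B)$ over the permitted observed data sets.

The *minimax error* $M_n(\ell)$ is the infimum of those $t$ for which some estimator has worst-case error at most $t$ with probability at least $2/3$, for every $(\beta_0,B)$. The competing estimators may know $L$, $\varepsilon$, $\ell$ and the laws of $x$ and $e$. Define
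$$\omega_\gamma(\ell)=\sup\{\ell(\Delta):G_\gamma(\Delta)\le1\}.$$
For $\ell(\Delta)=|\Delta a|$ we write $M_n(a)$ and $\omega_\gamma(a)$.

**Theorem 4.2.** *Let $0\le\gamma<\alpha$. There are $c>0$ and $n_0$, which may also depend on $\gamma$, such that $M_n(\ell)\ge c\,\omega_\gamma(\ell)$ for all $n\ge n_0$, all $L$ and all $\ell$.*

If $\alpha\notin\mathcal A_d$, then $G_\gamma=G_\alpha$ for $\gamma$ slightly below $\alpha$. The two theorems then match.

**Corollary 4.1.** *Let $\varepsilon>0$, $\varepsilon+\varepsilon_0<1/2$ and $\alpha\notin\mathcal A_d$. For all $n\ge n_0$, all $L$ and all seminorms $\ell$,*
$$c\,\omega_\alpha(\ell)\le M_n(\ell)\le C\,\omega_\alpha(\ell).$$
*The ER estimator attains the upper bound for all $L$ and $\ell$ at once.*

Since $\{\emptyset\}$ is a $1$-cover, $G_1=0$. Theorem 4.2 therefore shows that no estimator has bounded error when $\varepsilon+\varepsilon_0>1/2$.

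We can now verify the first example of Section 3. Let $\iota_j$ denote the $j$th coordinate vector, and take $a=\iota_1-\iota_2$.

- If $\gamma<1/2$, every $\gamma$-cover has a member containing both 1 and 2. Since $\{[d]\}$ is a cover, $\omega_\gamma(a)=\sqrt{2(1-\rho)}$.
- If $1/2\le\gamma<1$, then $\{\{1\},\{2,\dots,d\}\}$ is a $\gamma$-cover. So $G_\gamma(u\iota_1')\le1$ for unit $u$, and $1\le\omega_\gamma(a)\le2$.

### 4.3 The Trade-off in Terms of Eigenvalues

Write $\Sigma=Q\operatorname{diag}(\lambda_1,\dots,\lambda_d)Q'$, with $Q=(q_1,\dots,q_d)$ orthogonal. Let $V_k$ be the span of $q_1,\dots,q_k$. Call $Q$ *regular* if it satisfies two conditions.

**R1.** For each $k$, every $k\times k$ minor of $(q_1,\dots,q_k)$ is nonzero.

**R2.** For $1\le k<d$, any linearly independent vectors $v_1,\dots,v_N$ whose differences lie in $V_k$ satisfy $\sum_i|\operatorname{supp}v_i|>(N-1)(d-k)$.

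**Lemma 4.1.** *Almost every orthogonal matrix, under Haar measure, is regular.*

Condition R2 is a weak form of the list-decoding property of generic codes studied by Shangguan and Tamo (2020) and Brakensiek, Gopi and Makam (2023). We prove what we need directly.

**Theorem 4.3.** *Let $Q$ be regular and $0\le\gamma<1$. Put*
$$\kappa(\gamma)=\max\Big\{1,\ d-\Big\lfloor\frac{(d-1)\gamma}{1-\gamma}\Big\rfloor\Big\}.$$
*There are positive constants $c_Q,C_Q$, depending only on $Q$, such that for all eigenvalues and all $a$,*
$$c_Q\big(a'\Sigma a+\lambda_{\kappa(\gamma)}|a|^2\big)^{1/2}\le\omega_\gamma(a)\le C_Q\big(a'\Sigma a+\lambda_{\kappa(\gamma)}|a|^2\big)^{1/2}.$$

Combining this with Theorems 4.1 and 4.2 gives the next two results. The first is (1.2) when $\varepsilon_0=0$.

**Corollary 4.2.** *Let $Q$ be regular and $\varepsilon+\varepsilon_0<1/2$. Suppose that*
$$s=\frac{2\varepsilon(d-1)}{1-2\varepsilon-2\varepsilon_0}$$
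*is not one of $0,1,\dots,d-1$, and put $\kappa=\max\{1,d-\lfloor s\rfloor\}$. For $n\ge n_0$, the minimax error $M_n(a)$ lies between two positive constant multiples of $(a'\Sigma a+\lambda_\kappa|a|^2)^{1/2}$. The constants may depend on $Q$, but not on $a$ or the eigenvalues. The ER estimator attains the upper bound.*

**Corollary 4.3.** *Let $\varepsilon_0=0$, let $Q$ be regular, and let $\Sigma$ have rank $k$, where $1\le k<d$. Put*
$$\varepsilon^*=\frac{d-k}{2(2d-k-1)}.$$
*If $\varepsilon<\varepsilon^*$, then with probability tending to one, $\widehat Ba=Ba$ exactly, for all $a\in\ker\Sigma$ and all permitted observed data. If $\varepsilon>\varepsilon^*$, then $\liminf_nM_n(a)>0$ for every $a\ne0$.*

For Corollary 4.3, note that $\kappa(\gamma)>k$ exactly when $\gamma<2\varepsilon^*$. The threshold falls from $1/4$ at $k=1$ to $1/(2d)$ at $k=d-1$.

### 4.4 Small Contamination and Efficiency

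**Theorem 4.4.** *(a) There are constants $c,C>0$, not depending on $\varepsilon$ or $\varepsilon_0$, with the following property. If $\varepsilon_0+d\varepsilon\le c$, then with probability tending to one,*
$$\|\widehat B-B\|_{[d]}\le C(\varepsilon_0+d\varepsilon+\zeta_n)$$
*for all $L$ and all permitted observed data.*

*(b) Assume A3. If the observed data are clean and $\|\widetilde B-B\|_{[d]}=O_p(n^{-1/2})$, then $P(\widehat B=\widetilde B)\to1$.*

For a fixed nonsingular $\Sigma$, the condition on $\widetilde B$ in (b) is ordinary root-$n$ consistency. The ER estimate then has the same limiting distribution and efficiency as $\widetilde B$. For TRR and TRGR, limiting distributions are given in Theorems 4.2 and 4.4 of [S].

## 5 Comparison with Transformation-Retransformation Estimates

Let $A$ be a nonsingular matrix with rows $a_1',\dots,a_d'$. Let $\widehat\beta(X,z)$ be a univariate slope estimate, such as the Wilcoxon estimate. The transformed-retransformed estimate $\widehat B_A$ is defined by
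$$\widehat B_Aa_l=\widehat\beta(X,Ya_l),\qquad l=1,\dots,d.$$
We take $A$ to be nonrandom, but it may be chosen with full knowledge of $\Sigma$ and $\varepsilon$.

**Theorem 5.1.** *Let $e$ be standard normal, $Q$ regular and $\varepsilon>0$. Suppose that $\widehat\beta$ is regression and scale equivariant, unaffected by adding a constant to $z$, and consistent at normal errors. Let $b$ be the largest number of nonzero entries in a row of $A$.*

*(a) If $b\varepsilon>1/2$, then for large $n$, $\widehat B_A$ is unbounded over the permitted observed data.*

*(b) There is $c>0$, which may also depend on $Q$, such that the worst-case error of $\widehat B_Aa$ is at least $c\sqrt{\lambda_b}\,|a|$ with probability tending to one. The convergence is uniform in $A$, $a$ and the eigenvalues.*

A fixed transformation that avoids breakdown thus has $b\le1/(2\varepsilon)$, however large $d$ is. By contrast, for $\varepsilon<1/4$ the optimal index in (1.2) is about $d(1-4\varepsilon)/(1-2\varepsilon)$. Whenever $b<\kappa$, the ratio of the two errors is unbounded as the eigenvalues vary.

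## 6 Conclusion

In Model (1.1) with fixed dimensions, the accuracy that survives cellwise contamination is described by the covers in (4.2). For regular eigenvectors, contamination acts as a floor on the eigenvalues of $\Sigma$, and we have located that floor exactly. One rank-based estimate reaches it at every contamination level. Under the conditions of Theorem 4.4(b), this costs no asymptotic efficiency on clean data.

The results have several limitations.

- They concern slopes only.
- The constants are not optimized and may grow very fast with $d$.
- The upper and lower bounds can differ at finitely many contamination levels.
- Theorem 5.1 does not cover data-dependent transformations.
- The ER estimator shows what is attainable, but it requires a combinatorial search. Finding a fast estimate with the same guarantee remains open.

## Appendix

### A.1 Computing the ER Estimate

For fixed $n$ and $m$, admissibility is a first-order statement over the reals in the data and $B^*$. Indeed, the counts in (2.1), and closeness, are determined by finitely many polynomial equalities and inequalities.

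Quantifier elimination therefore decides admissibility, and a semialgebraic, hence Borel, choice of an admissible matrix exists; see Basu, Pollack and Roy (2006). This gives a finite procedure, though not a practical one. The proofs below apply to every choice made in the Selection Step.

### A.2 Preliminary Results

Let $U_n$ be the largest difference between the empirical and true probabilities, under the clean sample $(x_i,e_i)$, of the sets
$$\{u'x\in I,\ v'e+w'x\in J\},$$
over all vectors $u,v,w$ and intervals $I,J$. These sets form a Vapnik–Chervonenkis class. Hence $U_n=O_p(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Let $D_\infty(\Delta)$ be (2.1) with $P_n$ replaced by the law of $(x,Le+\Delta'x)$. Then $D_\infty(0)=0$. For the clean data, all $L$ and all $B^*$,
$$\big|D(X,Y-XB^*)-D_\infty(B-B^*)\big|\le3U_n. \tag{A.1}$$

**Lemma A.1.** *If $3U_n\le\zeta_n$, there is a data set $(X^*,Y^*)$ that is $(2\lfloor\varepsilon_0n\rfloor,2\lfloor\varepsilon n\rfloor)$-close to the clean data and satisfies $D(X^*,Y^*-X^*\widehat B)\le\zeta_n$.*

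*Proof.* By (A.1), the clean data show that $B$ is $\lfloor\varepsilon n\rfloor$-admissible. Hence $\widehat m\le\lfloor\varepsilon n\rfloor$. Take a data set that shows $\widehat B$ to be $\widehat m$-admissible. Both it and the clean data are $(m_0,\lfloor\varepsilon n\rfloor)$-close to the observed data. ∎

**Lemma A.2.** *If $\|\Delta\|_T\le t<\infty$, there is a $p\times d$ matrix $M_T$, of operator norm at most $t$, such that $\Delta'x-LM_T'x$ vanishes on $T$ for every $x$.*

*Proof.* For $a$ supported on $T$ we have $|\Delta a|\le t|L'a|$. So $L'a\mapsto\Delta a$ is a well-defined linear map on a subspace, with norm at most $t$. Extend it by zero on the orthogonal complement to obtain $M_T$. For such $a$,
$$a'(\Delta'x-LM_T'x)=(\Delta a-M_TL'a)'x=0.\qquad∎$$

A *slab of width $h$* is a set $\{u'x\in I\}$ with $|u|=1$ and $I$ of length $h$. Since $x$ has a density, the supremum of the probabilities of such slabs tends to zero with $h$. To see this, discard the part outside a large ball; the remaining part has uniformly small volume.

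### A.3 Proof of Theorem 4.1

Choose $\eta>0$ so small that $1-2\varepsilon_0-6\cdot2^d\eta>0$ and that, with
$$\alpha_1=\frac{2\varepsilon}{1-2\varepsilon_0-6\cdot2^d\eta},$$
the interval $(\alpha,\alpha_1]$ contains no point of $\mathcal A_d$. Choose $K>0$ with $P(\max\{|x|,|e|\}>K)\le\eta/2$. Choose $h>0$ so that every slab of width $h$ has probability at most $\eta^2/2$. Put $C=K/h$.

With probability tending to one, all of the following hold:

- $3U_n\le\zeta_n$ and $(2K/h+2)\zeta_n\le\eta$;
- at most $\eta n$ indices have $\max\{|x_i|,|e_i|\}>K$;
- every slab of width $h$ contains at most $\eta^2n$ of the clean $x_i$.

This event depends only on the $(x_i,e_i)$, and we work on it.

Take $(X^*,Y^*)$ from Lemma A.1. Put $\Delta=B-\widehat B$ and $r_i^*=y_i^*-\widehat B'x_i^*$, and let $P_n^*$ be the empirical law of the $(x_i^*,r_i^*)$. Call row $i$ *retained* if $x_i^*=x_i$, and let $T_i=\{j:y_{ij}^*=y_{ij}\}$.

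*Claim.* If $\|\Delta\|_T>C$, then at most $6\eta n$ retained rows have $T_i=T$.

To prove the claim, choose $a$ supported on $T$ such that $u=\Delta a$ is a unit vector and $|L'a|\le1/C$. Set aside the at most $\eta n$ rows with $\max\{|x_i|,|e_i|\}>K$. Every other retained row with $T_i=T$ satisfies
$$a'r_i^*=a'\beta_0+u'x_i+a'Le_i,\qquad|a'Le_i|\le h.$$
For integers $k$, let
$$I_k=[kh,(k+1)h),\qquad J_k=a'\beta_0+[(k-1)h,(k+2)h).$$
Each such row has $u'x_i^*\in I_k$ and $a'r_i^*\in J_k$ for some $k$ such that $I_k$ meets $[-K,K]$. There are at most $2K/h+2$ of these values of $k$.

At most $1/\eta$ values of $k$ have $P_n^*(u'x\in I_k)>\eta$. Each of these slabs contains at most $\eta^2n$ retained rows, so together they account for at most $\eta n$ rows.

For each remaining $k$, the bound on $D$ gives
$$P_n^*(u'x\in I_k,\ a'r\in J_k)\le\eta\,P_n^*(a'r\in J_k)+\zeta_n.$$
A real number lies in three of the $J_k$. The sum of these terms is therefore at most $3\eta+(2K/h+2)\zeta_n\le4\eta$. Adding the three contributions proves the claim.

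Now let $\mathcal T=\{T:\|\Delta\|_T\le C\}$. By the claim, at least $(1-2\varepsilon_0-6\cdot2^d\eta)n$ retained rows have $T_i\in\mathcal T$. Let $\pi$ be the empirical law of $T_i$ over these rows.

Each $j$ is missing from at most $2\varepsilon n$ of the sets $T_i$, so $\pi(j\notin T)\le\alpha_1$. Thus $\mathcal T$ is an $\alpha_1$-cover. By the choice of $\eta$ it is an $\alpha$-cover, and $G_\alpha(\Delta)\le C$. ∎

### A.4 Proof of Theorem 4.2

We use the two-point argument for contamination bias (Donoho and Liu, 1988; He and Simpson, 1993), with a cellwise coupling in the sense of Liu et al. (2021). Write TV for total variation distance.

*Choice of constants.* We have $(1-2\varepsilon_0)\gamma<2\varepsilon$. If $\varepsilon_0=0$, put $\varepsilon_1=0$. Otherwise take $\varepsilon_1\in(0,\varepsilon_0)$ close to $\varepsilon_0$. In both cases we can choose $\eta>0$ with
$$(1-2\varepsilon_1)\gamma+\eta<2\varepsilon. \tag{A.2}$$

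Dilation and translation are continuous in $L^1$. So there is $h>0$ with $\mathrm{TV}(x,(1+h)x)\le\eta$. Also, $\tau(s)=\sup_{|v|\le s}\mathrm{TV}(e,e+v)$ tends to zero with $s$. By dominated convergence there is $t>0$ with $E\tau(t|x|)\le\eta$. None of these choices involves $L$.

*The coupling.* Suppose that $G_\gamma(\Delta)\le t$, and let $\mathcal T$ and $\pi$ realize this bound. Put $\beta_0=0$ and $B=\Delta/h$, so that $B+\Delta=(1+h)B$. We couple the observations
$$y=B'x+Le,\qquad\bar y=(B+\Delta)'\bar x+L\bar e$$
by mixing two constructions.

1. With probability $2\varepsilon_1$, take $\bar e=e$. Independently of $e$, couple $x$ and $\bar x$ so that $x=(1+h)\bar x$ with probability at least $1-\eta$. On that event $y=\bar y$.
2. With the remaining probability, take $\bar x=x$ and draw $T$ from $\pi$, independently of $x$. Given $x$ and $T$, couple $e$ and $\bar e$, each with the error law, so that $e=\bar e+M_T'x$ with probability at least $1-\tau(t|x|)$. On that event $y$ and $\bar y$ agree on $T$, by Lemma A.2.

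In each construction, both $(x,e)$ and $(\bar x,\bar e)$ have the law required by A1. Moreover,
$$P(x\ne\bar x)\le2\varepsilon_1,\qquad P(y_j\ne\bar y_j)\le(1-2\varepsilon_1)\gamma+\eta\quad\text{for all }j.$$

*A common observed data set.* Draw $n$ independent coupled pairs. In each row, let a fair coin decide which of the two observations is reported.

The numbers of changes in $X$, and in each column of $Y$, relative to either clean sample are binomial. Their success probabilities are at most half the bounds above. By (A.2) and Chebyshev's inequality, for $n\ge n_0$ the reported data are permitted for both clean samples with probability greater than $2/3$. Here $n_0$ does not depend on $L$ or $\Delta$.

Suppose that an estimator has worst-case error at most $t_1$ with probability at least $2/3$ under both parameters. These two events and the preceding one have a common point. There the same estimate is within $t_1$ of both $B$ and $B+\Delta$, so $\ell(\Delta)\le2t_1$.

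Taking the supremum over $\Delta$ and using the homogeneity of $G_\gamma$ gives $M_n(\ell)\ge(t/2)\,\omega_\gamma(\ell)$. ∎

### A.5 Proofs of Lemma 4.1 and Theorem 4.3

**Proof of Lemma 4.1.** Fix $1\le k<d$ and put $r=d-k$. Under Haar measure, $V_k$ is distributed as the kernel of an $r\times d$ standard normal matrix $H$. A minor in R1 vanishes exactly when the complementary $r\times r$ minor of $H$ vanishes, which has probability zero. For $k=d$, R1 always holds.

For R2, fix $N\le d$ and sets $S_1,\dots,S_N$ with $\sum_i|S_i|\le(N-1)r$. Consider the linearly independent tuples $(v_1,\dots,v_N)$ with $\operatorname{supp}v_i\subseteq S_i$ and $\sum_i|v_i|^2=1$. If there are any, they form a manifold of dimension $\sum_i|S_i|-1$.

For each tuple, the equations $H(v_i-v_1)=0$ impose $(N-1)r$ independent linear conditions on $H$. The pairs consisting of a tuple and such an $H$ therefore form a manifold of dimension
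$$\sum_i|S_i|-1+rd-(N-1)r<rd.$$
Its projection on the space of matrices $H$ has measure zero. There are only finitely many choices of $k$, $N$ and the $S_i$. ∎

For $T\subseteq[d]$, let $Z_T$ be the space of vectors that vanish on $T$. The next lemma locates the eigenvalue floor. Its choice of basis is the greedy argument of Edmonds (1971).

**Lemma A.3.** *Let $Q$ be regular, $1\le k<d$ and $r=d-k$. If $\gamma<r/(d+r-1)$, then every $\gamma$-cover $\mathcal T$ satisfies*
$$\bigcap_{T\in\mathcal T}(V_k+Z_T)=V_k.$$

*Proof.* Let $\pi$ be the distribution associated with the cover. Suppose that the intersection contains some $\delta\notin V_k$. For each $T\in\mathcal T$ choose $v_T\in(\delta+V_k)\cap Z_T$. These vectors are nonzero, and their differences lie in $V_k$.

Put $g_T=r-|\operatorname{supp}v_T|$. Since $v_T$ vanishes on $T$,
$$E_\pi g_T\ge r-\sum_j\pi(j\notin T)\ge r-\gamma d. \tag{A.3}$$

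For integers $h\ge1$, let $W_h$ be the span of $\{v_T:g_T\ge h\}$. There is a set of $\dim W_h$ coordinates on which no nonzero vector of $W_h$ vanishes identically. If $g_T\ge h$, then $T$ must miss one of these coordinates. Hence $\pi(g_T\ge h)\le\gamma\dim W_h$, and
$$E_\pi g_T\le\sum_{h\ge1}\pi(g_T\ge h)\le\gamma\sum_{h\ge1}\dim W_h. \tag{A.4}$$

The spaces $W_h$ decrease with $h$ and are zero for $h\ge r$. Begin with the smallest, and successively extend a basis using the generators of each larger space. This gives linearly independent vectors $v_{T_1},\dots,v_{T_N}$, all with $g_{T_i}\ge1$, of which exactly $\dim W_h$ have $g_{T_i}\ge h$. By R2,
$$\sum_{h\ge1}\dim W_h=\sum_{i=1}^Ng_{T_i}=Nr-\sum_{i=1}^N|\operatorname{supp}v_{T_i}|\le r-1.$$
The bound also holds if $N=0$.

Now (A.3) and (A.4) give $r-\gamma d\le\gamma(r-1)$, contrary to the assumption on $\gamma$. ∎

**Proof of Theorem 4.3.** Write $\kappa=\kappa(\gamma)$.

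*Upper bound.* Let $\mathcal T$ be a $\gamma$-cover on which $\|\Delta\|_T\le1$. If $1\le k<\kappa$, then $r=d-k>(d-1)\gamma/(1-\gamma)$, which is the condition of Lemma A.3. The conclusion of that lemma also holds for $V_0=\{0\}$, because $\gamma<1$ puts every $j$ in some member of $\mathcal T$.

For $0\le k<\kappa$, the seminorm $\delta\mapsto\max_{T\in\mathcal T}\operatorname{dist}(\delta,V_k+Z_T)$ therefore has kernel $V_k$. Norms on $\mathbb R^d/V_k$ are equivalent, and there are finitely many pairs $(k,\mathcal T)$. So a constant $C_1$, depending only on $Q$, satisfies
$$\operatorname{dist}(\delta,V_k)\le C_1\max_{T\in\mathcal T}\operatorname{dist}(\delta,V_k+Z_T). \tag{A.5}$$

Take $\delta=\Delta'u$ with $|u|=1$. By Lemma A.2, for each $T\in\mathcal T$ we have $\delta\in Lv+Z_T$ for some $|v|\le1$. Also $\operatorname{dist}(Lv,V_k)\le\sqrt{\lambda_{k+1}}$. By (A.5),
$$\operatorname{dist}(\delta,V_k)\le C_1\sqrt{\lambda_{k+1}},\qquad0\le k<\kappa.$$
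Taking $k=\min\{l,\kappa\}-1$ gives $|q_l'\delta|\le C_1(\lambda_l+\lambda_\kappa)^{1/2}$ for every $l$. By the Cauchy–Schwarz inequality,
$$|u'\Delta a|\le\sum_l|q_l'\delta|\,|q_l'a|\le C_1\sqrt d\,\big(a'\Sigma a+\lambda_\kappa|a|^2\big)^{1/2}.$$

*Lower bound.* Fix a unit vector $u\in\mathbb R^p$. If $a'\Sigma a>0$, the matrix $\Delta=u(\Sigma a)'/(a'\Sigma a)^{1/2}$ has $\|\Delta\|_{[d]}\le1$. Since $\{[d]\}$ is a $\gamma$-cover,
$$\omega_\gamma(a)\ge(a'\Sigma a)^{1/2}. \tag{A.6}$$

By R1 there is $c_1>0$, depending only on $Q$, such that every vector $v$ with at most $k$ nonzero entries satisfies
$$v'\Sigma v\ge\lambda_k\sum_{l\le k}(q_l'v)^2\ge c_1^2\lambda_k|v|^2. \tag{A.7}$$

Choose $j$ with $|a'\iota_j|\ge|a|/\sqrt d$, and put $\Delta=c_1\sqrt{\lambda_\kappa}\,u\iota_j'$. Draw $T$ as follows. With probability $\gamma$, take $T=[d]\setminus\{j\}$. Otherwise take $j$ together with $\kappa-1$ other responses chosen uniformly at random. (The same packing appears in the service rate of a systematic MDS code; see Aktaş et al., 2021.)

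Response $j$ is missed with probability $\gamma$. Any other response is missed with probability
$$(1-\gamma)\frac{d-\kappa}{d-1}\le\gamma.$$
So these sets form a $\gamma$-cover. The first set has $\|\Delta\|_T=0$, and the others have $\|\Delta\|_T\le1$ by (A.7). Hence $\omega_\gamma(a)\ge c_1\sqrt{\lambda_\kappa/d}\,|a|$. Together with (A.6), this proves the lower bound. ∎

### A.6 Proof of Theorem 4.4

(a) Work on the event $3U_n\le\zeta_n$, and put $\Delta=B-\widehat B$. The data set of Lemma A.1 differs from the clean data in at most $2(\varepsilon_0+d\varepsilon)n$ rows. Changing one row changes $D$ by at most $3/n$. By (A.1),
$$D_\infty(\Delta)\le2\zeta_n+6(\varepsilon_0+d\varepsilon). \tag{A.8}$$
The right side is at most $1/32$ if $c$ is small and $n$ is large.

Choose $K>0$ with $P(|e|\le K)\ge1/2$. Choose $h>0$ so that every slab of width $h$ has probability at most $1/2$. Let $a'\Sigma a\le1$, and suppose that $\Delta a=tu$ with $t>0$ and $|u|=1$. Put $\xi=a'Le$, so that $|\xi|\le|e|$.

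Choose $z_0$ with $P(u'x\le z_0)=1/4$. Then $P(u'x\ge z_0+h)\ge1/4$. For every $z$,
$$P(\xi+tu'x\le z\mid u'x\le z_0)\ge P(\xi\le z-tz_0),$$
$$P(\xi+tu'x\le z\mid u'x\ge z_0+h)\le P(\xi\le z-tz_0-th).$$
Each conditional probability is within $4D_\infty(\Delta)$ of $P(\xi+tu'x\le z)$. Thus $\xi$ falls in any interval $(z,z+th]$ with probability at most $8D_\infty(\Delta)$.

Covering $[-K,K]$ by such intervals gives
$$\frac12\le8D_\infty(\Delta)\Big(\frac{2K}{th}+1\Big).$$
Since $D_\infty(\Delta)\le1/32$, it follows that $t\le64KD_\infty(\Delta)/h$. Now use (A.8) and take the supremum over $a$.

(b) Let $K_1$ be the density bound in A3, and suppose that $\|\Delta\|_{[d]}\le t$. A contrast with $a'\Sigma a=0$ has $\Delta a=0$ and contributes nothing to $D_\infty(\Delta)$.

Any other contrast may be scaled so that $a'\Sigma a=1$. Given $x$, adding $x'\Delta a$ to $a'Le$ changes the probability of an interval by at most $2K_1t|x|$. Applying this to the joint and the marginal probabilities gives
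$$D_\infty(\Delta)\le4K_1t\,E|x|.$$
By (A.1), $D(X,Y-X\widetilde B)=O_p(n^{-1/2})$. So $\widetilde B$ is $0$-admissible with probability tending to one, and then $\widehat B=\widetilde B$. ∎

### A.7 Proof of Theorem 5.1

(a) Let $a_l$ have $b$ nonzero entries. For large $n$, $b\lfloor\varepsilon n\rfloor\ge\lceil n/2\rceil$. By changing one cell per row, the adversary can therefore alter $z=Ya_l$ arbitrarily in any $\lceil n/2\rceil$ rows.

Fix $\beta\in\mathbb R^p$. In one permitted data set, add $x_i'\beta$ to $z_i$ in the first $\lceil n/2\rceil$ rows. In another, subtract it in the remaining rows. By regression equivariance, the two values of $\widehat B_Aa_l$ differ by $\beta$, which is arbitrary.

(b) We may assume that $\lambda_b>0$ and $a\ne0$. Write $a=\sum_l\theta_la_l$, and choose $l$ with $|\theta_l|\,|a_l|\ge|a|/d$. Put $\sigma=(a_l'\Sigma a_l)^{1/2}$. By (A.7),
$$|\theta_l|\sigma\ge c_1\sqrt{\lambda_b}\,|a|/d. \tag{A.9}$$

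The column $z=Ya_l$ follows a normal regression model with slope $Ba_l$ and scale $\sigma$. Fix a unit vector $u$. Choose $t>0$ so that the expected total variation distance between $N(0,1)$ and $N(tu'x,1)$ is at most $\varepsilon/2$.

Given $X$, couple $z$ row by row with a sample $\bar z$ from the same model with slope $Ba_l+t\sigma u$, using maximal couplings. With probability tending to one, the two columns differ in at most $\lfloor\varepsilon n\rfloor$ rows.

In these rows, replace $y_i$ by $y_i+(\bar z_i-z_i)A^{-1}\iota_l$. The resulting data set is permitted. Its $l$th transformed column is $\bar z$, and its other transformed columns are unchanged.

By equivariance and consistency, $\widehat B_Aa$ changes by $\theta_l\sigma\{tu+o_p(1)\}$. The $o_p(1)$ term is a difference of two fits to standard normal errors, so it is uniform in $A$, $a$ and $\Sigma$. With probability tending to one, at least one of the two data sets therefore gives an error of at least $|\theta_l|\sigma t/4$. The result follows from (A.9). ∎

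## References

[S] The source paper, which introduces the transformed-retransformed R and GR (TRR and TRGR) estimates for the multivariate linear model.

Aktaş, M., Joshi, G., Kadhe, S., Kazemi, F. and Soljanin, E. (2021). Service rate region: a new aspect of coded distributed system design. *IEEE Trans. Inform. Theory* 67.

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Ann. Statist.* 37.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Bickel, P. J. (1964). On some alternative estimates for shift in the p-variate one sample problem. *Ann. Math. Statist.* 35.

Blum, J. R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. *Ann. Math. Statist.* 32.

Brakensiek, J., Gopi, S. and Makam, V. (2023). Generic Reed–Solomon codes achieve list-decoding capacity. *Proc. 55th ACM STOC*.

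Centofanti, F., Hubert, M. and Rousseeuw, P. J. (2026). Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.

Chakraborty, B. and Chaudhuri, P. (1997). On multivariate rank regression. *IMS Lecture Notes–Monograph Series* 31.

Davis, J. B. and McKean, J. W. (1993). Rank-based methods for multivariate linear models. *J. Amer. Statist. Assoc.* 88.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.

Edmonds, J. (1971). Matroids and the greedy algorithm. *Math. Programming* 1.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* 21.

Liu, Z., Park, J. H., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. *Proc. 38th ICML*.

Manski, C. F. (1983). Closest empirical distribution estimation. *Econometrica* 51.

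Raymaekers, J. and Rousseeuw, P. J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.

Raymaekers, J. and Rousseeuw, P. J. (2024). The cellwise minimum covariance determinant estimator. *J. Amer. Statist. Assoc.* 119.

Shangguan, C. and Tamo, I. (2020). Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius. *Proc. 52nd ACM STOC*.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
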